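# A SHORT PROOF OF TYPE I ERROR CONTROL UNDER SELECTIVE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When past decisions hide some labels, the type I error of a classifier cannot be read off the data. The NPSL procedure (Anonymous, 2027) therefore chooses a threshold that is safe for every admissible labeling of the sample. Its main guarantee is that, with high probability, this threshold is nearly safe for every admissible population. We give a short, self-contained proof. The labeling we need consists of the increments of the integer part of one Lipschitz function, and the probability estimate is needed at only one deterministic threshold. No optimal transport or uniform empirical process bound is used. The conclusion is also stronger: the stochastic order restriction needs no slack, and the three exponential error terms reduce to one.

## 1 INTRODUCTION

A binary classifier makes a type I error when it assigns class 1 to an observation from class 0. Neyman–Pearson classification requires this error to have probability at most a given level $\alpha$ (Scott & Nowak, 2005). With complete labels, one can meet the requirement by thresholding a score on held-out data (Tong et al., 2018). With selective labels (Lakkaraju et al., 2017), we do not know which of the unlabeled observations belong to class 0.

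Anonymous (2027), which we call the source paper, introduces NPSL for this setting. Its main statistical result, Theorem 4.1, passes from a guarantee over labelings of the sample to a guarantee over decompositions $G=pG_0+(1-p)G_1$ of the unlabeled score distribution. The proof there transports a Radon–Nikodym derivative onto the sample along an optimal coupling and rounds the resulting weights. It then estimates both operations in both the Wasserstein and the Kolmogorov distance.

Two observations remove most of this work. First, the restrictions on score distributions are one-sided. If we round the class sizes at the outset and then round cumulative class 1 counts *down*, the second rounding can only help to satisfy them. Second, the unsafe thresholds form a half-line, so it is enough to rule out one fixed threshold using one fixed decomposition.

This paper contributes the following.

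(i) *An elementary proof.* We prove the guarantee from two short lemmas, whose only probabilistic tools are Jensen's and Markov's inequalities (Theorem 4.1). Since the guarantee concerns the output of an algorithm, we also prove that algorithm's exactness and running time by a brief exchange argument (Theorem 3.1). Both theorems keep their numbers from the source paper.

(ii) *A stronger conclusion.* Our bound does not involve the order tolerance $\gamma$. It remains informative at $\gamma=0$, where the original bound is vacuous. The same proof gives asymptotic control when the scores merely have finite means (Corollary 4.2).

### 1.1 Related Work

The closest work is the source paper, which contains the only earlier proof we know. We take from it the plan of matching a decomposition with an admissible labeling, the rounding of cumulative counts, and the monotonicity of the restrictions, which it uses to justify its algorithm. Rounding cumulative sums is also the basis of systematic sampling (Madow, 1949).

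The CDF of a mixture component is a monotone Lipschitz function of the mixture CDF. This representation comes from the theory of trimmings (Álvarez-Esteban et al., 2008), and del Barrio et al. (2019, Proposition 2.2) use it to transfer a component to a nearby distribution. Our formula for the function is a one-sided version of the extension of McShane (1934).

Our concentration lemma is standard in substance. It combines the usual mean bound for the one-dimensional Wasserstein distance (Bobkov & Ledoux, 2019) with the martingale argument of Kontorovich (2014); see also Boissard (2011). Reduction to a fixed population threshold is familiar from Tong et al. (2018). We prove each of these ingredients in the form we use. Appendix A compares the two proofs step by step.

## 2 Model Setup

### 2.1 Notation

The scoring function is fixed, and a threshold $t$ assigns class 1 to scores at least $t$. We observe three independent i.i.d. samples: $n_0=aN$ labeled class 0 scores from $F_0$, $n_1=bN$ labeled class 1 scores from $F_1$, and $m=cN$ unlabeled scores $U_1,\dots,U_m$ from $G$. As in the source paper, the positive proportions $a,b,c$ are fixed. The empirical CDFs are $\widehat F_0,\widehat F_1,\widehat G$. Atoms and ties are allowed.

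**All CDFs are taken left-continuous**, so that $F(u)=\mathbb P(S<u)$. This changes none of the restrictions below and avoids left limits in the risks. Put
$$D_+(F,H)=\int_{\mathbb R}(F(u)-H(u))_+\,du,$$
and note that $D_+$ satisfies the triangle inequality. The law of $S$ is *subgaussian* if, for some $\sigma$, we have $\mathbb E e^{\lambda(S-\mathbb ES)}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

A labeling $z\in\{0,1\}^m$ has $k=k(z)$ ones and $r=m-k$ zeros. Let $\widehat G_{y,z}$ be the empirical CDF of the unlabeled scores that it places in class $y$. Its empirical type I risk is
$$\widehat R_{0,z}(t)=1-\frac{n_0\widehat F_0(t)+r\,\widehat G_{0,z}(t)}{n_0+r}.\tag{2.1}$$

### 2.2 Admissible labelings

Given $\mathcal K\subseteq\{1,\dots,m-1\}$ and $\delta_0,\delta_1,\varepsilon,\gamma\ge0$, call $z$ *admissible* if
$$k(z)\in\mathcal K,\quad D_+(\widehat F_0,\widehat G_{0,z})\le\delta_0+\varepsilon,\quad D_+(\widehat G_{1,z},\widehat F_1)\le\delta_1+\varepsilon,\quad \widehat G_{1,z}\le\widehat G_{0,z}+\gamma.\tag{2.2}$$
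Inequalities between functions are pointwise. Let $\widehat U_0(t)$ be the maximum of $\widehat R_{0,z}(t)$ over admissible $z$, or $1$ if there is no such $z$. For $\alpha\in(0,1)$, the NPSL threshold is
$$\widehat t=\min\{t:\ t\text{ is an observed score and }\widehat U_0(t)\le\alpha\},\qquad \min\varnothing=+\infty.\tag{2.3}$$

## 3 The NPSL Algorithm

The algorithm of the source paper can be described using binary words. Sort the unlabeled scores in increasing order, and suppose that $\ell$ of them lie below $t$. For $k\in\mathcal K$ and an integer $v$ with $\max\{0,k-m+\ell\}\le v\le\min\{k,\ell\}$, define the labeling
$$z^v=\underbrace{0^{\ell-v}\,1^{v}}_{\text{below }t}\ \underbrace{0^{m-\ell-k+v}\,1^{k-v}}_{\text{at or above }t},$$
where exponents on $0$ and $1$ denote repetition. For each $k$, the algorithm uses binary search to find the largest $v$, if any, for which $z^v$ is admissible. It reports the largest of the resulting risks.

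**Theorem 3.1** (Exactness and complexity; Anonymous, 2027)**.** *If an admissible labeling exists, this procedure computes $\widehat U_0$ at all observed scores, and hence $\widehat t$, in $O(N^3\log N)$ time. Computing $\widehat t$ alone takes $O(N^2\log^2N)$ time.*

Appendix B.1 contains the proof.

## 4 Theoretical Results

Fix $0<p_-\le p_+<1$. Let $\mathcal G$, assumed nonempty, be the set of triples $g=(p,G_0,G_1)$ in which $p\in[p_-,p_+]$ and $G_0,G_1$ are CDFs satisfying
$$G=pG_0+(1-p)G_1,\quad D_+(F_0,G_0)\le\delta_0,\quad D_+(G_1,F_1)\le\delta_1,\quad G_1\le G_0.\tag{4.1}$$
The population risk under $g$ and the worst-case risk are
$$R_0(t;g)=1-\frac{n_0F_0(t)+pm\,G_0(t)}{n_0+pm},\qquad U_0(t)=\sup_{g\in\mathcal G}R_0(t;g),\tag{4.2}$$
with $U_0(+\infty)=0$. We run NPSL with
$$\mathcal K=\Big\{k\in\{1,\dots,m-1\}:\ p_--\frac1m\le\frac{m-k}{m}\le p_++\frac1m\Big\},$$
so that Equation (2.2) defines exactly the set $\widehat{\mathcal Z}(\varepsilon,\gamma)$ of the source paper.

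**Theorem 4.1** (Type I error control)**.** *Let $F_0,F_1,G$ be subgaussian. There are constants $C,\kappa>0$, depending only on these distributions and on $a,b,c,p_-,p_+$, such that for all $N$ and all $\varepsilon,\gamma\ge0$,*
$$\mathbb P\big(U_0(\widehat t)>\alpha+\varepsilon\big)\le Ce^{-\kappa N\varepsilon^2}.$$

Since $n_0\le N$, this implies the statement in the source paper,
$$\mathbb P\Big(U_0(\widehat t)\le\alpha+\varepsilon+\frac1N\Big)\ge1-C\Big(e^{-c_1n_0\varepsilon^2}+e^{-c_2m\gamma^2}+me^{-c_3m^2\varepsilon^2}\Big),$$
with $c_1=\kappa$ and any $c_2,c_3>0$. We prove the theorem in Appendix B.2.

The source paper suggests treating heavier tails by truncation and leaves this for future work. Our argument covers them directly (Appendix B.3).

**Corollary 4.2** (Finite means)**.** *If $F_0,F_1,G$ have finite means, there is a sequence $\eta_N\to0$ such that $\mathbb P(U_0(\widehat t)>\alpha+\varepsilon)\le\eta_N/\varepsilon$ for all $\varepsilon>0$ and $\gamma\ge0$. If they have finite absolute moments of some order greater than two, one can take $\eta_N=O(N^{-1/2})$.*

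## 5 Conclusion

Both theorems rest on the fact that moving class 1 labels toward higher scores preserves admissibility. In the algorithm, this reduces the search to labelings with four blocks. In the risk bound, it makes downward rounding harmless. The order restriction then holds exactly, so the tolerance $\gamma$ is not needed for control over $\mathcal G$. We have not revisited the separate result on convergence of the threshold (Proposition 4.2 of the source paper) or the data-dependent parameter choices.

## A Extended Related Work

**Comparison with the original proof.** The table shows what replaces each part of the proof of Theorem 4.1 in the source paper.

| Task | Source paper (Appendix B.4) | This paper |
|---|---|---|
| Construct a labeling | Radon–Nikodym derivative, optimal coupling, conditional laws, rounding | Increments of $\lfloor\varphi\rfloor$ |
| Compare class CDFs | Transport and rounding errors, each in two metrics | One pointwise comparison |
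| Control rounding in the tails | Tail bound for the sample range | A deterministic $O(1/N)$ term |
| Verify the order restriction | With high probability, using $\gamma>0$ | For every sample, with $\gamma=0$ |
| Handle the random threshold | Dvoretzky–Kiefer–Wolfowitz inequality | Monotonicity |
| Bound sampling error | Theorem of Fournier & Guillin (2015) | Lemma B.2, proved directly |

## B Proofs

### B.1 Proof of Theorem 3.1

*Proof.* Swapping a $1$ with a $0$ to its right preserves $k$, cannot increase $\widehat G_{1,z}$, and cannot decrease $\widehat G_{0,z}$. It therefore preserves admissibility.

Fix $k$ and $t$, and take an admissible labeling with $v$ of its $k$ ones below $t$. Its risk is $1-(n_0\widehat F_0(t)+\ell-v)/(n_0+m-k)$, which increases with $v$. Swaps within each side of $t$ turn the labeling into $z^v$, so $z^v$ is admissible. If $v>\max\{0,k-m+\ell\}$, there is a $1$ below $t$ and a $0$ at or above $t$. Swapping them and repeating the argument shows that $z^{v-1}$ is admissible. The attainable values of $v$ thus form an initial segment of their range, and binary search finds the largest risk.

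After the scores are sorted, testing one labeling takes an $O(N)$ scan. Each threshold therefore costs $O(N^2\log N)$ over all $k$. There are at most $N$ thresholds. Since $\widehat U_0$ is nonincreasing, binary search finds $\widehat t$ using $O(\log N)$ of them. □

### B.2 Proof of Theorem 4.1

The first lemma constructs the labeling. It is deterministic.

**Lemma B.1.** *Let $G_1\le G_0$ be CDFs, and let $r,k$ be positive integers with $r+k=m$. For any $m$ scores with empirical CDF $\widehat G$, put $h=rG_0+kG_1$ and $d=|m\widehat G-h|$. There is a labeling $z$ with $k$ ones such that*
$$\widehat G_{1,z}\le\widehat G_{0,z},\qquad k(\widehat G_{1,z}-G_1)\le d,\qquad -d\le r(\widehat G_{0,z}-G_0)\le d+1.\tag{B.1}$$

*Proof.* For $0\le s\le m$, define
$$\varphi(s)=\sup_{x\in\mathbb R}\big\{kG_1(x)-(h(x)-s)_+\big\},\qquad \psi(s)=s-\varphi(s).$$
Each function in the supremum is nondecreasing and 1-Lipschitz in $s$. Hence so is $\varphi$, and therefore so is $\psi$. Since $G_1\le h/m$, the expression in braces is at most $\frac km\big(h(x)-(h(x)-s)_+\big)$, which gives $\varphi(s)\le ks/m$. Letting $x\to-\infty$ and $x\to+\infty$ then shows that $\varphi(0)=0$ and $\varphi(m)=k$.

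Both $kG_1$ and $h-kG_1$ are nondecreasing, so $kG_1(x)-kG_1(u)\le(h(x)-h(u))_+$, with equality at $x=u$. Thus
$$kG_1=\varphi(h),\qquad rG_0=\psi(h).\tag{B.2}$$

Sort the scores, breaking ties arbitrarily, and give the $j$th smallest the label
$$\lfloor\varphi(j)\rfloor-\lfloor\varphi(j-1)\rfloor\in\{0,1\}.$$
These labels sum to $k$. The scores below $u$ are the first $m\widehat G(u)$ in the list, so telescoping gives
$$k\widehat G_{1,z}=\lfloor\varphi(m\widehat G)\rfloor,\qquad r\widehat G_{0,z}=\lceil\psi(m\widehat G)\rceil.\tag{B.3}$$
Subtracting (B.2) from (B.3) and using the Lipschitz property proves the last two assertions of (B.1). Finally, $\varphi(s)\le ks/m$ gives $\widehat G_{1,z}\le\widehat G$. Since $m\widehat G=r\widehat G_{0,z}+k\widehat G_{1,z}$, the first assertion follows. □

We measure all sampling errors in the single norm
$$\|f\|_t=|f(t)|+\int_{\mathbb R}|f(u)|\,du.$$

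**Lemma B.2.** *Let $\widehat F$ be the empirical CDF of independent draws $X_1,\dots,X_n$ from a subgaussian law $F$. There is $V>0$, depending only on $F$, such that $\mathbb P(\|\widehat F-F\|_t>x)\le3e^{-nx^2/(4V)}$ for all $n$, $t$ and $x>0$.*

*Proof.* Put $T=n\|\widehat F-F\|_t$. The variance of $\widehat F(u)$ is $F(u)(1-F(u))/n$, so $\mathbb ET\le B\sqrt n$ with $B=1+\int\sqrt{F(1-F)}$. Subgaussian tails make $B$ finite.

Let $T_i$ be the value of $T$ when $X_i$ is replaced by an independent copy $X_i'$. Then $|T-T_i|\le1+|X_i-X_i'|$, and $T-T_i$ is symmetric given $X_1,\dots,X_{i-1}$. The martingale increments of $T-\mathbb ET$ are $M_i=\mathbb E[T-T_i\mid X_1,\dots,X_i]$. For $\lambda>0$, Jensen's inequality, symmetry and the convexity of $\cosh$ give
$$\begin{aligned}
\mathbb E\big[e^{\lambda M_i}\mid X_1,\dots,X_{i-1}\big]&\le\mathbb E\cosh\big(\lambda+\lambda|X_i-X_i'|\big)\\
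&\le\tfrac12\cosh(2\lambda)+\tfrac12\mathbb E\cosh\big(2\lambda(X_i-X_i')\big)\le e^{(2+4\sigma^2)\lambda^2}.
\end{aligned}$$
Iterating over $i$ and using $\lambda B\sqrt n\le1+nB^2\lambda^2$, we obtain $\mathbb Ee^{\lambda T}\le e^{1+nV\lambda^2}$ with $V=B^2+2+4\sigma^2$. Apply Markov's inequality with $\lambda=x/(2V)$. □

*Proof of Theorem 4.1.* Put $\theta=\min\{p_-,1-p_+\}$ and
$$\Delta_t=\|\widehat F_0-F_0\|_t+\|\widehat F_1-F_1\|_t+\|\widehat G-G\|_t+\frac1N.$$
In Steps 1 and 2 we assume $m\ge2/\theta$. Constants in $O(\cdot)$ depend only on $a$, $c$, $\theta$ and $\mathbb E|U_1|$.

**Step 1: fixing a threshold and a decomposition.** Let $I=\{t\in\mathbb R:U_0(t)>\alpha+\varepsilon\}$. If $I$ is empty, the failure probability is zero. Otherwise choose $t_1\le t_2\le\cdots$ in $I$ so that every point of $I$ is at most some $t_j$. The events $\{\widehat t\le t_j\}$ increase and cover $\{\widehat t\in I\}$. Hence
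$$\mathbb P\big(U_0(\widehat t)>\alpha+\varepsilon\big)\le\sup_{t\in I}\mathbb P(\widehat t\le t).$$
Fix $t\in I$, and fix $g=(p,G_0,G_1)\in\mathcal G$ with $R_0(t;g)>\alpha+\varepsilon$.

**Step 2: a labeling that rules out $t$.** Take $r=\lfloor pm\rfloor$ and $k=m-r$. Then $r,k\ge\theta m/2\ge1$ and $k\in\mathcal K$. Let $z$, $h$ and $d$ be as in Lemma B.1. By Equation (4.1),
$$mG-h=(pm-r)(G_0-G_1),\qquad 0\le G_0-G_1\le\min\{G_0,1-G_1\}\le\frac{\min\{G,1-G\}}{\theta}.$$
Since $\int\min\{G,1-G\}\le\mathbb E|U_1|$, it follows that
$$\|d\|_t\le m\|\widehat G-G\|_t+\frac{1+\mathbb E|U_1|}{\theta}=O(N\Delta_t).$$

By (B.1), the labeling $z$ satisfies the order restriction for every $\gamma\ge0$. Together with the triangle inequality, (B.1) also gives
$$\begin{aligned}
D_+(\widehat F_0,\widehat G_{0,z})&\le\|\widehat F_0-F_0\|_t+\delta_0+\|d\|_t/r=\delta_0+O(\Delta_t),\\
D_+(\widehat G_{1,z},\widehat F_1)&\le\|d\|_t/k+\delta_1+\|\widehat F_1-F_1\|_t=\delta_1+O(\Delta_t).
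\end{aligned}$$
For the risk, evaluate all functions at $t$. Equations (2.1), (4.2) and (B.1), with $r\le pm\le r+1$, give
$$\begin{aligned}
(n_0+r)\big(1-\widehat R_{0,z}(t)\big)&\le n_0F_0+pm\,G_0+n_0|\widehat F_0-F_0|+d+1\\
&\le(n_0+r)\big(1-R_0(t;g)\big)+n_0|\widehat F_0-F_0|+d+2.
\end{aligned}$$
Therefore $\widehat R_{0,z}(t)\ge R_0(t;g)-O(\Delta_t)$.

Let $K$ be the largest of the constants in these three $O(\Delta_t)$ terms. If $K\Delta_t\le\varepsilon$, then $z$ is admissible and $\widehat R_{0,z}(t)>\alpha$. The risk of $z$ then exceeds $\alpha$ at every smaller threshold as well, so $\widehat t>t$. With Step 1, this proves
$$\mathbb P\big(U_0(\widehat t)>\alpha+\varepsilon\big)\le\sup_{t\in\mathbb R}\mathbb P(K\Delta_t>\varepsilon).\tag{B.4}$$

**Step 3: the probability bound.** We may assume $\varepsilon<1$, because $U_0\le1$. Let $L=\max\{4K,\,2/(c\theta)\}$. If $N\varepsilon^2\ge L$, then $m\ge2/\theta$ and $K/N\le\varepsilon/4$. The event $K\Delta_t>\varepsilon$ thus forces one of the three norms in $\Delta_t$ to exceed $\varepsilon/(4K)$. All three sample sizes are fixed multiples of $N$, so Lemma B.2 bounds the right side of (B.4) by $9e^{-\kappa N\varepsilon^2}$ for some $\kappa>0$. Taking $C=\max\{9,e^{\kappa L}\}$ also covers the case $N\varepsilon^2<L$, where the claimed bound is at least one. □

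### B.3 Proof of Corollary 4.2

*Proof.* The derivation of (B.4) used no tail assumption beyond finite means. By Markov's inequality, we may take $\eta_N=K\sup_t\mathbb E\Delta_t$ when $m\ge2/\theta$, and $\eta_N=1$ otherwise. For a sample of size $n$ from $F$, we have pointwise
$$\mathbb E|\widehat F-F|\le\min\Big\{2F(1-F),\ \sqrt{F(1-F)/n}\Big\}.$$
The right side is at most $n^{-1/2}$ at every $t$. If $F$ has a finite mean, then $F(1-F)$ is integrable, so the integral of the right side tends to zero by dominated convergence. Hence $\eta_N\to0$. A finite absolute moment of order greater than two makes $\sqrt{F(1-F)}$ integrable, which gives $\eta_N=O(N^{-1/2})$. □
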